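# A NERVE THEOREM FOR FINITELY MANY ARBITRARY CONVEX SETS, AND THE FEASIBLE SET OF SEVERAL REVERSE CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We study the problem

$$\text{(P)}\qquad \text{Minimize } f(x),\ \text{ s.t. } x\notin K_1,\ \dots,\ x\notin K_m,$$

where $f:R^n\to R$ is concave and $K_1,\dots,K_m$ are convex subsets of $R^n$, with $n\ge1$, $m\ge2$. Each condition $x\notin K_i$ is called a *reverse convex* constraint. Nothing beyond convexity is assumed of the sets $K_i$. The forbidden region and the feasible set are

$$X=K_1\cup\dots\cup K_m,\qquad S=R^n\setminus X.$$

For a concave finite $g$, the constraint $g(x)\le0$ forbids an open set and $g(x)<0$ forbids a closed one. Linear inequalities are special cases and are counted among the $m$ constraints.

Thach [15] ordered function vectors lexicographically in order to solve reverse convex programs without a stability assumption. If that order is used in a constraint,

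$$(g_1(x),\dots,g_r(x))\le_{\rm lex}0,\qquad g_j \text{ concave},$$

the forbidden set is still convex, but in general it is neither open nor closed. The simplest cause of the instability met in [15] is an isolated feasible point. We ask how many such points $m$ constraints can create and, more generally, how the shape of $X$ and $S$ can be read off from convex problems.

When the $K_i$ are all open or all closed, the basic tool is the nerve theorem: $X$ is homotopy equivalent to the simplicial complex that records which of the sets intersect ([3]; see [1], [2]). In this setting, bounds of order $m^n$ for the number of components of $S$ are classical [10]. For open sets there are at most $\binom{m-1}{n}$ isolated points (see [11]), and Ueing [16] found local minima by solving convex programs with some constraints reversed (see also [8]).

For general convex sets the nerve theorem fails, already for $(-\infty,0)$ and $[0,\infty)$. The isolated points of $S$ are the "one-point holes" of Matoušek and Valtr [12]. Lawrence and Morris [11], who treated finite $S$, obtained much cruder estimates without openness than with it. Keller and Perles [9] improved these estimates for $m\ll2^n/n$ and settled the case $m=3$. To our knowledge the order of growth has not been determined in general, either for fixed $n$ or for fixed $m$.

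Our purpose is to prove a nerve theorem that needs no topological hypothesis. Instead of subsets of indices we use *words* $(i_0,\dots,i_k)$, with repetitions allowed, and record whether the convex set

$$K_{i_0}\cap{\rm cl}\big(K_{i_1}\cap{\rm cl}(\cdots\cap{\rm cl}\,K_{i_k})\big)$$

is nonempty. The results are as follows.

- The complex of these words is homotopy equivalent to $X$ (Theorem 1).
- The largest possible $k$-th reduced Betti number of a union of $m$ convex sets is exactly $(m-1)^{k+1}$. It is attained in $R^{2k+1}$ (Theorem 2).
- $S$ has at most $(m-1)^n$ isolated points and at most $(m+n)^n$ components. For fixed $n$ the order $m^n$ is exact (Theorem 3).
- For fixed $m$ the largest number of isolated points has exact order $n^{m-2}$ (Theorem 4).
- Every local minimizer of (P) maximizes $f$ over a convex set built from at most $n$ constraints. For fixed $n$ there are $O(m^n)$ locally minimal values (Theorem 5).

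Section 2 proves the nerve theorem and Section 3 draws its homological consequences. Sections 4 and 5 count isolated points and components, and Section 6 deals with local minima. Section 7 discusses related methods and the limits of the results. Two examples are worked out in the Appendix.

## 2. REDUCTION TO A COMPLEX OF WORDS

We write cl, ri and aff for closure, relative interior and affine hull. Two facts about a nonempty closed convex set $D$ will be used often ([14], Theorems 6.1 and 6.3):

(a) If $x\in D$ and $z\in{\rm ri}\,D$, then $(1-t)x+tz\in{\rm ri}\,D$ for $0<t\le1$.

(b) A dense convex subset of $D$ contains ${\rm ri}\,D$.

For a closed convex set $D$ put $T_iD={\rm cl}(K_i\cap D)$. Then

$$T_iD\subset D,\qquad T_iT_iD=T_iD,\qquad D\subset D'\ \Rightarrow\ T_iD\subset T_iD'. \tag{1}$$

For a word $w=(i_0,\dots,i_k)$ in the letters $1,\dots,m$ let

$$D_w=T_{i_0}T_{i_1}\cdots T_{i_k}R^n,$$

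and let $D_w=R^n$ for the empty word. A *subword* is obtained by deleting letters in any positions. A word is *reduced* if no two adjacent letters are equal.

By (1), deleting a letter can only enlarge $D_w$, and doubling a letter does not change it. So the nonempty words with $D_w\ne\emptyset$ form a simplicial set $N$, with deletions as faces and doublings as degeneracies. We call $N$ the *ordered nerve*. Its realization $|N|$ is a CW complex with one $k$-cell for each reduced word in $N$ that has $k+1$ letters.

If the $K_i$ are all open or all closed, then $w\in N$ exactly when the sets named in $w$ have a common point. In that case $N$ is the usual nerve, written as a simplicial set.

We shall also use the following standard fact ([6], Section III.5).

(c) Let $i$ be a letter. A nonempty simplicial set of words that contains $(i,w)$ whenever it contains $w$ is contractible, because prefixing $i$ is an extra degeneracy.

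**THEOREM 1.** *For any convex sets $K_1,\dots,K_m\subset R^n$, the union $X$ is homotopy equivalent to $|N|$.*

The proof passes through a finite partially ordered set and takes three lemmas. Let $\mathcal D$ be the smallest family of closed convex sets that contains $R^n$ and is closed under pairwise intersection and under all the $T_i$.

**LEMMA 1.** *The family $\mathcal D$ is finite.*

*Proof.* We use descending induction on $k=n,\dots,0$. Assume that $\mathcal D$ has finitely many members of dimension greater than $k$. Let $\mathcal G$ consist of $R^n$, these members, their pairwise intersections and their images under the $T_i$. Let $\mathcal W$ be the set of affine hulls of the $k$-dimensional members of $\mathcal G$. Then

$$\mathcal G'=\mathcal G\cup\{T_iW:\ W\in\mathcal W,\ 1\le i\le m\}$$

is finite. It suffices to show that every $k$-dimensional $D\in\mathcal D$ is an intersection of members of $\mathcal G'$ and has ${\rm aff}\,D\in\mathcal W$.

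We argue by induction on the number of operations producing $D$. If $D=R^n$, or if all operands of the last operation have dimension greater than $k$, then $D\in\mathcal G$. Otherwise some operand $D'$ has dimension $k$, and $W={\rm aff}\,D={\rm aff}\,D'$ belongs to $\mathcal W$.

If $D=D'\cap D''$, then $D''$ lies in $\mathcal G$ or has dimension $k$, and the claim follows. If $D=T_iD'$, then $K_i\cap D'$ has dimension $k$. So $K_i\cap W$ and $D'$ have a common interior point relative to $W$, and $D=T_iW\cap D'$ by [14], Theorem 6.5. □

Let $\mathcal P$ be the set of nonempty $D\in\mathcal D$ with $T_iD=D$ for some $i$, ordered by inclusion. Let $|\mathcal P|$ be the finite polyhedron whose simplices are the chains of $\mathcal P$. By (b),

$${\rm ri}\,D\subset X\qquad\text{for all }D\in\mathcal P. \tag{2}$$

By (1), $D_w\in\mathcal P$ for every $w\in N$.

For $x\in X$ let $D(x)$ be the smallest member of $\mathcal D$ containing $x$. If $x\in K_i$, then $x\in T_iD(x)\subset D(x)$, so $T_iD(x)=D(x)$. Hence $D(x)\in\mathcal P$.

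**LEMMA 2.** *There are mutually inverse homotopy equivalences $\varphi:X\to|\mathcal P|$ and $\psi:|\mathcal P|\to X$ such that the segment $[x,\psi\varphi(x)]$ lies in $X$ for every $x\in X$.*

*Proof.* For $y\in|\mathcal P|$ let ${\rm top}(y)$ be the largest vertex having positive barycentric weight in $y$. Let $\psi$ send each vertex $D$ to a point of ${\rm ri}\,D$, and extend it affinely over the simplices. By (a) and (2),

$$\psi(y)\in{\rm ri}\,{\rm top}(y)\subset X. \tag{3}$$

Next we construct a continuous $\varphi$ with

$${\rm top}(\varphi(x))=D(x). \tag{4}$$

List $\mathcal P$ as $C_1,\dots,C_r$, with proper subsets coming earlier, and put $X_j=X\cap(C_1\cup\dots\cup C_j)$. Thus $X_0=\emptyset$ and $X_r=X$. Suppose that $\varphi$ has been defined on $X_{j-1}$. Put $Z=X\cap C_j$ and $Y=Z\cap X_{j-1}$, and let $L$ be the subcomplex spanned by the members of $\mathcal P$ properly contained in $C_j$.

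For $x\in Y$ the set $D(x)$ lies in $C_j$ and in an earlier member, so it is a proper subset of $C_j$. Hence $\varphi(Y)\subset L$. For $x\in Z\setminus Y$ we have $D(x)=C_j$.

If $Y$ is empty, send all of $Z$ to the vertex $C_j$. Otherwise, $Y$ is closed in the metric space $Z$ and $L$ is a finite polyhedron. So $\varphi|_Y$ extends to a map $\varphi':V\to L$ on a neighbourhood $V$ of $Y$ that is open in $Z$. Choose a continuous $t:Z\to[0,1]$ that vanishes exactly on $Y$ and equals 1 outside $V$. On $Z$ define

$$\varphi(x)=(1-t(x))\,\varphi'(x)+t(x)\,C_j,$$

a point of the cone over $L$ with apex $C_j$. This map is continuous, satisfies (4), and agrees with the old one on $Y$. Since $Z$ and $X_{j-1}$ are closed in $X_j$, the induction step is complete.

By (3) and (4), $\psi\varphi(x)\in{\rm ri}\,D(x)$. By (a), the segment $[x,\psi\varphi(x)]$ lies in $\{x\}\cup{\rm ri}\,D(x)\subset X$. So $\psi\varphi$ is homotopic to the identity.

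Finally, assign to a simplex $\sigma$ with largest vertex $D$ the subcomplex spanned by the members of $\mathcal P$ contained in $D$. This subcomplex is a cone, it contains $\sigma$, and it grows with $\sigma$. It also contains $\varphi\psi(\sigma)$, by (4) and the inclusion $\psi(\sigma)\subset D$. Two maps with a common contractible carrier are homotopic ([2], Lemma 10.1), so $\varphi\psi$ is homotopic to the identity. □

**LEMMA 3.** *$|\mathcal P|$ and $|N|$ are homotopy equivalent.*

*Proof.* Let $B_{k,l}$ be the set of pairs consisting of a word $w$ with $k+1$ letters and a chain $C_0\subset\dots\subset C_l$ in $\mathcal P$, repetitions allowed, such that $C_l\subset D_w$. Deleting or doubling an entry of either sequence preserves this condition. So $B$ is a bisimplicial set, with projections to $N$ and to the simplicial set of chains of $\mathcal P$.

The fibre over a word $w\in N$ consists of the chains of $\{C\in\mathcal P:C\subset D_w\}$. This poset has the largest element $D_w$, so the fibre is contractible.

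The fibre over a chain with largest member $C$ is $\{w:C\subset D_w\}$. Choose $i$ with $T_iC=C$. If $C\subset D_w$, then $C=T_iC\subset D_{(i,w)}$, and this applies to the empty word too. So the fibre is nonempty, and it is contractible by (c).

A map of bisimplicial sets that is a weak equivalence in each degree of one variable induces a weak equivalence of diagonals ([6], Proposition IV.1.7). Hence the realization of the diagonal of $B$ is weakly equivalent to both $|N|$ and $|\mathcal P|$. All three spaces are CW complexes, so they are homotopy equivalent. □

Lemmas 2 and 3 together prove Theorem 1.

The complex $|N|$ may have infinitely many cells. The following analogue of Helly's theorem shows that the short words determine it.

**PROPOSITION 1.** *If $D_w=\emptyset$, then $D_v=\emptyset$ for some subword $v$ of $w$ with at most $n+1$ letters.*

*Proof.* Let $w=(i_0,\dots,i_k)$ and $I=\{0,\dots,k\}$. For $J\subset I$ let $E(J)=D_v$, where $v$ is the subword in the positions $J$. Put $J_t=\{j\in J:j\ge t\}$, and call $J$ *good* if $E(J)\ne\emptyset$.

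We construct open convex sets $G_0,\dots,G_k$ such that, for $t=0,\dots,k+1$ and all good $J$,

$$E(I_t)\cap\bigcap_{j<t}{\rm cl}\,G_j=\emptyset,\qquad E(J_t)\cap\bigcap_{j\in J,\ j<t}G_j\ne\emptyset. \tag{5}$$

This holds for $t=0$. Assume it for some $t\le k$. If $J$ is good and contains $t$, then the open set $\bigcap_{j\in J,\,j<t}G_j$ meets the closure of $K_{i_t}\cap E(J_{t+1})$. So it contains a point $x_J\in K_{i_t}\cap E(J_{t+1})$.

The convex hull $F$ of these finitely many points is a compact, possibly empty, subset of $K_{i_t}$. Since $F\cap E(I_{t+1})\subset E(I_t)$, the set $F$ misses the closed set $E(I_{t+1})\cap\bigcap_{j<t}{\rm cl}\,G_j$. Take for $G_t$ an open $\varepsilon$-neighbourhood of $F$ whose closure still misses that set. Then (5) holds for $t+1$.

At the end, the $G_j$ have no common point, while those indexed by any good $J$ do. By Helly's theorem some $J$ with at most $n+1$ elements is not good. □

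## 3. HOMOLOGICAL PROPERTIES

Let $b_k$ denote the dimension of the $k$-th reduced singular homology group with rational coefficients.

**THEOREM 2.** *For every $k\ge0$,*

$$b_k(X)\le(m-1)^{k+1}.$$

*For every $m$ and $k$, equality holds for some $m$ convex sets in $R^{2k+1}$.*

*Proof.* The simplicial set $M$ of all words is contractible by (c), so its augmented normalized chain complex is exact. This complex has dimension 1 in degree $-1$, and dimension $m(m-1)^k$ in degree $k\ge0$, the number of reduced words. The dimension $z_k$ of its space of $k$-cycles therefore satisfies

$$z_{-1}=1,\qquad z_k=m(m-1)^k-z_{k-1}.$$

Hence $z_k=(m-1)^{k+1}$. The normalized chains of $N$ form a subcomplex, so $b_k(|N|)\le z_k$. Theorem 1 gives the bound.

For equality, write the points of $R^{2k+1}$ as $(y_1,\dots,y_k,t)$ with $y_j\in R^2$ and $t\in R$. Take distinct open rays $\rho_1,\dots,\rho_m$ from the origin of $R^2$. Let $K_i$ consist of the points whose first nonzero $y_j$ lies on $\rho_i$, together with the point $(0,\dots,0,i)$. This set is convex.

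By induction on $j$, a reduced word $w$ with $j\le k$ letters and first letter $i$ has

$$D_w=\{y_1=\dots=y_{j-1}=0,\ y_j\in{\rm cl}\,\rho_i\}.$$

Indeed, for $i'\ne i$ the set $K_{i'}$ meets this $D_w$ exactly in its own points with $y_1=\dots=y_j=0$. A reduced word with $k+1$ letters and first letter $i$ therefore gives the single point $(0,\dots,0,i)$, and longer reduced words give the empty set. So $N$ is the $k$-skeleton of $M$, and $b_k(X)=z_k$. □

Theorem 1 also reduces feasibility over a polytope to emptiness tests for convex sets. We use the convention $b_{-1}(\emptyset)=1$.

**PROPOSITION 2.** *Let $Q$ be a polytope, and for each nonempty face $F$ let $N_F$ be the ordered nerve of the sets $K_i\cap F$. Then $Q\cap S\ne\emptyset$ if and only if $b_{\dim F-1}(|N_F|)\ne0$ for some $F$, possibly $F=Q$. This condition involves only words with at most $\dim F+1$ letters.*

*Proof.* If $Q\subset X$, then every $X\cap F=F$ is contractible. Otherwise let $F$ be a minimal face containing a point $p\in S$. Its relative boundary lies in $X$, and radial projection from $p$ retracts $X\cap F$ onto this sphere. So $b_{\dim F-1}(X\cap F)\ne0$. In both cases apply Theorem 1. □

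Conversely, convexity places no restriction on which finite complexes of words occur.

**PROPOSITION 3.** *Every simplicial set $N$ of words in $m$ letters with finitely many reduced words is the ordered nerve of $m$ convex sets in some Euclidean space.*

*Proof.* Let $V$ be the set of reduced words of $N$, and take a simplex with vertices $e_v$, $v\in V$. For $u\in V$ or $u$ empty, let $F_u$ be the face spanned by those $e_v$ for which $u$ is a subword of $v$. Then $F_v\subset F_u$ exactly when $u$ is a subword of $v$. Let $K_i$ be the convex hull of the sets ${\rm ri}\,F_v$, over all $v\in V$ beginning with $i$.

Suppose that $u$ does not begin with $i$. A point of $K_i$ is a convex combination, with positive weights, of points of some of these sets ${\rm ri}\,F_v$. If it lies in the face $F_u$, then $u$ is a subword of each $v$ involved, and hence so is $(i,u)$. Therefore $(i,u)\in V$ and the point lies in $F_{(i,u)}$. Conversely, if $(i,u)\in V$, then ${\rm ri}\,F_{(i,u)}\subset K_i\cap F_u$.

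By induction on the length, $D_w=F_w$ for $w\in V$, and $D_w=\emptyset$ for all other nonempty reduced words. □

**CONSEQUENCE.** *For every simplicial complex $\Gamma$ on $r\ge1$ vertices there are three convex sets, in some Euclidean space, whose union satisfies $\tilde H_{k+2r}(X;\mathbb Z)\cong\tilde H_k(\Gamma;\mathbb Z)$ for all $k$.*

*Proof.* For a face $J$ of $\Gamma$, the empty face included, let $u_J$ be the word made of $r$ blocks, the $j$-th being $132$ if $j\in J$ and $12$ otherwise. Let $N_0$ be generated by the words $(2,v)$, where $v$ comes from some $u_J$ by deleting one letter 1 or 2. Then $N_0$ is contractible by (c). None of its words has $u_\emptyset$ as a subword, so it contains no $u_J$.

Let $N$ be generated by $N_0$ and the $u_J$. The normalized chain complex of $(N,N_0)$ has the basis $u_J$, in degrees $2r-1+|J|$. Only deletions of a letter 3 contribute to its boundary, and they do so with alternating signs. Up to an overall sign, this is the augmented chain complex of $\Gamma$ shifted by $2r$. Apply Proposition 3 and Theorem 1. □

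## 4. ISOLATED POINTS AND COMPONENTS

**THEOREM 3.** *The feasible set $S$ has at most $(m-1)^n$ isolated points and at most $(m+n)^n$ connected components. For $m\ge2n$ it can consist of $(\lfloor m/n\rfloor-1)^n$ points. Thus for fixed $n$ both maxima have order $m^n$.*

*Proof.* Let $p_1,\dots,p_r$ be isolated points of $S$. Small spheres around them lie in $X$. Their homology classes are independent in $R^n\setminus\{p_1,\dots,p_r\}$, and hence in its subset $X$. So $r\le b_{n-1}(X)\le(m-1)^n$.

Now suppose that $S$ has at least $r\ge2$ components. Then it splits into $r$ nonempty parts, each open and closed in $S$. Pick a point $p_j$ in each part, and an open $n$-simplex $\Delta$ containing these points. Let $S_j$ be the intersection of the $j$-th part with $\Delta$. The set

$$X'=X\cup(R^n\setminus\Delta)=R^n\setminus(S_1\cup\dots\cup S_r)$$

is a union of $m+n+1$ convex sets. By Theorem 2 it suffices to prove that $b_{n-1}(X')\ge r$.

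Let $V_j$ be the set of points of $\Delta$ strictly closer to $S_j$ than to the other $S_l$. These bounded open sets are disjoint, and $S_j\subset V_j$. So the union $C$ of their boundaries is a compact subset of $X'$.

Take the maps $\varphi,\psi$ of Lemma 2 for $X'$. Since $\varphi$ takes its values in a finite polyhedron, $\varphi|_C$ extends to a map $\tilde\varphi$ on an open neighbourhood of $C$ in $R^n$. Let $O$ be the set of points $x$ of this neighbourhood for which $[x,\psi\tilde\varphi(x)]$ contains no $p_j$. Then $O$ is open, and it contains $C$ by Lemma 2.

The set $A_j={\rm cl}\,V_j\setminus O$ is a compact subset of $V_j$ containing $p_j$. The closed cubes of a sufficiently fine grid that meet $A_j$ all lie in $V_j$. The boundary of their sum is an $(n-1)$-cycle in $V_j\setminus A_j\subset O$. It winds once around $p_j$ and does not wind around the other $p_l$. By the definition of $O$, its image under $\psi\tilde\varphi$ has the same winding numbers. These $r$ images are cycles in $X'$, and their classes are independent.

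For the lower bound put $q=\lfloor m/n\rfloor$. For each coordinate $x_j$, the $q$ open slabs and halfspaces cut out by the hyperplanes $x_j=1,\dots,q-1$ cover everything except those hyperplanes. These $nq\le m$ sets, repeated if necessary, leave $S=\{1,\dots,q-1\}^n$. □

## 5. CASE WHERE THE NUMBER OF CONSTRAINTS IS FIXED

Open sets produce no isolated point when $n\ge m$. Arbitrary convex sets behave quite differently. Let $\iota(n,m)$ be the largest possible number of isolated points of $S$.

**THEOREM 4.** *For all $n\ge1$ and $m\ge2$,*

$$2^{1-m}\binom{n+m-2}{m-2}\ \le\ \iota(n,m)\ \le\ \binom m2(n+1)^{m-2}.$$

*Thus for fixed $m$ the order of $\iota(n,m)$ is $n^{m-2}$.*

*Proof.* We begin with the upper bound. Let $p$ be an isolated point of $S$. Every ray from $p$ has an initial open segment contained in a single $K_i$. Opposite rays need different sets, since $p\notin K_i$.

Start from $W_0=R^n$. As long as the flat $W_j\ni p$ has positive dimension, put

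$$A_j=\{i:\ p\in T_iW_j\},\qquad W_{j+1}={\rm aff}\bigcap_{i\in A_j}T_iW_j .$$

Two opposite rays in $W_j$ show that $|A_j|\ge2$.

Suppose that $W_{j+1}=W_j$. Then some $q\ne p$ is interior, relative to $W_j$, to all the $T_iW_j$ with $i\in A_j$. By (a) and (b), the segment $(p,q]$ lies in every $K_i$ with $i\in A_j$. One of these sets also contains an initial segment of the opposite ray, which is impossible.

So the dimensions decrease, and $W_s=\{p\}$ for some $1\le s\le n$. Moreover $A_0\supset\dots\supset A_{s-1}$. Record a pair $\{a,b\}\subset A_{s-1}$, and for each other index $i$ record the number $e_i\in\{0,\dots,n\}$ of sets $A_j$ containing it. Then $A_j=\{a,b\}\cup\{i:e_i>j\}$ for $j<s$. The record thus determines $W_1,W_2,\dots$ until a single point is reached, and that point is $p$. There are $\binom m2(n+1)^{m-2}$ possible records.

For the lower bound take affine functions $l_{ij}$ $(1\le i\le m-1,\ 1\le j\le n+1)$ in general position: any $n$ of them have exactly one common zero, and no $n+1$ have a common zero. Multiply them by independent uniform random signs. For $i<m$ put

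$$H_i=\{x:\ (l_{i1}(x),\dots,l_{i,n+1}(x))>_{\rm lex}0\},\qquad K_i=R^n\setminus H_i.$$

Both sets are convex. Let $H=\bigcap_iH_i$.

For nonnegative integers $c=(c_1,\dots,c_{m-1})$ with sum $n$, let $q_c$ be the common zero of the $l_{ij}$ with $j\le c_i$. These $\binom{n+m-2}{m-2}$ points are distinct and do not depend on the signs. We have $q_c\in H$ exactly when the $m-1$ nonzero numbers $l_{i,c_i+1}(q_c)$ are all positive, which has probability $2^{1-m}$. Fix signs for which at least this fraction of the $q_c$ lie in $H$.

Each such $q_c$ is an extreme point of $H$. Indeed, suppose $q_c=(x+y)/2$ with $x,y\in H$. By induction on $j\le c_i$, the numbers $l_{ij}(x)$ and $l_{ij}(y)$ are nonnegative with sum zero, so both vanish. Hence $x=y=q_c$.

Removing these points from $H$ therefore leaves a convex set $K_m$. The feasible set consists exactly of the removed points. □

## 6. LOCAL MINIMA

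For a convex set $K$ and $k\ge1$, call an affine map $\Lambda:R^n\to R^k$ *valid* if $\Lambda(x)\ge_{\rm lex}0$ for all $x\in K$. Put $K^{(0)}=R^n$ and

$$K^{(k)}=\{x:\ \Lambda(x)\ge_{\rm lex}0\ \text{ for every valid }\Lambda:R^n\to R^k\}.$$

These sets are convex, they decrease with $k$, and $K^{(1)}={\rm cl}\,K$.

**THEOREM 5.** *Let $f:R^n\to R$ be concave and let $p$ be a local minimizer of (P). There are a set $I$ of at most $n$ indices and numbers $k_i\in\{1,\dots,n\}$, $i\in I$, such that $p$ solves the convex program*

$$\text{Maximize } f(x),\ \text{ s.t. } x\in K_i^{(k_i)}\quad(i\in I).$$

*Consequently (P) has at most $\sum_{j=0}^n\binom mjn^j$ locally minimal values.*

*Proof.* Since $p\notin K_i$, some hyperplane through $p$ has $K_i$ on one side. Repeat this inside the hyperplane, and so on. We obtain affine functions $l_1,\dots,l_n$ vanishing at $p$ with $(l_1,\dots,l_n)>_{\rm lex}0$ on $K_i$. This is the lexicographic separation of [7]. The map $(l_1,\dots,l_n,-1)$ is valid and excludes $p$. So there is a largest $k_i\in\{0,\dots,n\}$ with $p\in K_i^{(k_i)}$.

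Choose a valid map $(\Lambda_i,\lambda_i)$ into $R^{k_i}\times R$ that is lexicographically negative at $p$. Its truncation $\Lambda_i$ is valid too, so $\Lambda_i(p)\ge_{\rm lex}0$. Hence $\Lambda_i(p)=0$ and $\lambda_i(p)<0$. It follows that a point $x$ near $p$ with $\Lambda_i(x)\le_{\rm lex}0$ is not in $K_i$. For $k_i=0$ this says that $K_i$ misses a neighbourhood of $p$.

Let $q\in\bigcap_{i=1}^mK_i^{(k_i)}$ and put $x_t=p-t(q-p)$. Then $\Lambda_i(x_t)=-t\Lambda_i(q)\le_{\rm lex}0$ for every $i$, so $x_t\in S$ for small $t>0$. Thus $f(x_t)\ge f(p)$, and concavity gives $f(q)\le f(p)$.

The convex sets $K_i^{(k_i)}$ and $U=\{x:f(x)>f(p)\}$ therefore have no common point. By Helly's theorem, at most $n+1$ of them already have none. The set $U$ is among these, because all the others contain $p$. Discarding the indices with $k_i=0$ gives $I$. □

For fixed $n$ this bound has order $m^n$. The grid in Theorem 3, with a generic linear $f$, attains that order.

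## 7. DISCUSSION

1) For open or closed sets the ordinary nerve gives $b_k(X)\le\binom{m-1}{k+1}$, which vanishes for $k\ge m-1$. For arbitrary convex sets the order of the letters matters and letters can recur. This is why three sets can produce exponentially large Betti numbers and arbitrary torsion in high dimension. Theorems 3 and 5 show that in fixed dimension the order of growth in $m$ is nevertheless unchanged.

2) Several devices used above are borrowed.

- The comparison of a space with a finite poset in Lemma 2 is in the spirit of McCord [13].
- The two projections in Lemma 3 follow the standard proof of Dowker's theorem [4].
- For open sets one has $k_i\le1$ in Theorem 5, and the statement becomes the reversal of constraints in [16].
- The grid in Theorem 3 is the standard example.
- In Theorem 4 the main point is the matching lower bound; for other upper bounds see [9].

The nearest method we know for sets that are neither open nor closed is that of Gabrielov and Vorobjov [5], who approximate definable sets by compact ones on several scales. The successive thickenings in Proposition 1 follow that pattern. For definable $K_i$, their method combined with the classical nerve theorem should also yield the order $m^{k+1}$ in Theorem 2.

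3) Problem (P) contains no curved convex constraint $x\in D$, unlike the problem of [15]. For the counting results this restriction is necessary. If $D$ is the convex hull of a closed subset $Z$ of the unit circle and $K_1$ is the open unit disc, then $D\setminus K_1=Z$, which may have infinitely many isolated points. For the same reason our bounds cannot be obtained by merging the constraints into one as in [15], since merging introduces a convex constraint of this kind.

Theorems 3 and 4 give the exponents but not the leading constants. For fixed $n$ and large $m$, the two bounds on $\iota(n,m)$ in Theorem 3 differ by a factor of about $n^n$. We also make no claim about running times, since the cost of handling $D_w$ or $K^{(k)}$ depends on how the sets are described.

## APPENDIX

### ILLUSTRATIVE EXAMPLES

**EXAMPLE 1.** Consider the two constraints $x\le_{\rm lex}0$ and $-x\le_{\rm lex}0$ in $R^n$. Here $K_1=\{x>_{\rm lex}0\}$, $K_2=-K_1$ and $S=\{0\}$. The two sets are disjoint, so the ordinary nerve consists of two points.

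A reduced word with $j\le n$ letters has

$$D_w=\{x_1=\dots=x_{j-1}=0,\ \pm x_j\ge0\},$$

where the sign is given by its first letter. Longer reduced words give the empty set. Thus $|N|$ has two cells in each dimension $0,\dots,n-1$ and is the sphere of dimension $n-1$. This agrees with $X=R^n\setminus\{0\}$.

**EXAMPLE 2.** Divide the plane into three open sectors of angle $120^\circ$ by rays $\rho_1,\rho_2,\rho_3$ from the origin, with indices taken modulo 3. Let $K_i$ consist of

- the open sector between $\rho_i$ and $\rho_{i+1}$,
- the points of $\rho_i$ with $0<|x|<1$,
- the points of $\rho_{i+1}$ with $|x|>1$.

These sets are convex and pairwise disjoint. The feasible set consists of the origin and the three unit vectors on the rays.

All six reduced words with two letters belong to $N$, and no reduced word with three letters does. So $|N|$ is a connected graph with three vertices and six edges, and $b_1(X)=4$. The four isolated points attain the bound $(m-1)^n$ of Theorem 3, whereas three open convex sets in the plane can isolate at most one point.
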